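# A Short Correctness Proof for the Generalized Compare-and-Swap Universal Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadzilacos, Thiessen and Toueg gave a universal construction from generalized compare-and-swap and fetch-and-increment objects, for systems with possibly infinitely many asynchronous, crash-prone processes. We give a short proof that this algorithm, unchanged and in the same model, is wait-free and linearizable. Both properties follow from one lemma, which also yields a short proof of the algorithm's known step bound.

## 1 Introduction

A *compare-and-swap* (CAS) overwrites an object if its current value equals a given one. *Generalized compare-and-swap* (GCAS), due to Hadzilacos, Thiessen and Toueg [1], lets the caller choose the test. It executes the following code atomically.

```
GCAS(comparator, O, val1, val2)
    if comparator(O, val1) then
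        O := val2
        return true
    return false
```

The main result of [1] is that a certain algorithm using GCAS and *fetch-and-increment* (F&I) objects is a wait-free [3], linearizable [4] universal construction in the infinite arrival model [5]. In this algorithm, operations compete by timestamp for an announce object $A$, and every process helps to apply the announced operation to a state object $S$. The proof in [1] uses thirteen lemmas and eight claims.

We prove the same result from a few observations about the code and one lemma: the loop iterations that write to $S$ do not overlap, and no two of them write the same operation. Two changes account for the saving.

- That no operation enters $S$ twice is shown in [1] by tracing a repetition back to an earlier repetition. When it is proved together with non-overlap, it becomes a direct induction with no case analysis.
- In [1] this fact is used only for linearizability. Wait-freedom is proved separately, by showing that an operation that stays in $A$ gets executed, and that older operations eventually leave $A$. We replace both arguments by counting. An endless loop forces infinitely many writes to $A$ or $S$, and hence, by the lemma, to $A$. But then the oldest looping operation enters $A$ at a time when nothing can overwrite it.

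The algorithm, the notion of a *done* operation, the linearization points, and the idea of considering the oldest looping operation all come from [1]. We also use the standard fact from lock-freedom proofs that a failed CAS witnesses a successful one. Universality in the infinite arrival model was known earlier, through a different algorithm based on consensus objects [6].

In a later paper [2], the authors of [1] restate the algorithm with minor changes of presentation and show that its step complexity is linear in the point contention [2, Theorem 5]. Section 7 derives this stronger statement from our lemma as well. We have not examined the proofs in [2], so the comparison above is with [1]. We do not treat the second construction of [2], which recycles memory. Our proofs use no result from either paper.

## 2 Model Sketch

The model is that of [1]. There may be infinitely many processes, with no bound on how many are active at once. They are asynchronous and may crash. They communicate by atomic steps on F&I and GCAS objects, and the latter can also be read and written. A *run* is a finite or infinite sequence of steps in which each process performs its operations one at a time. The *history* of a run consists of its invocations and responses. An operation is *pending* if it has been invoked and has not returned.

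A *type* $\mathcal T$ has an initial state $s_0$ and a transition relation $\delta$. Here $(s,o,s',r)\in\delta$ means that applying $o$ in state $s$ may produce state $s'$ and response $r$. Types may be nondeterministic.

An implementation is *wait-free* if no operation takes infinitely many steps in any run. A *completion* of a history is obtained by giving each pending operation a response or deleting its invocation. An implementation is *linearizable* if every history has a completion whose operations can be assigned distinct points, each between the operation's invocation and response, so that in the order of these points the operations and their responses follow $\delta$ from $s_0$.

## 3 The Universal Construction From GCAS

As in [1], the type is supplied in the following form.

**Assumption 1.** A local procedure $apply_{\mathcal T}(o,s)$ returns a pair $(s',r)$ with $(s,o,s',r)\in\delta$. The value NULL differs from every response of $\mathcal T$ and from the placeholder $\bot$.

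The algorithm uses these shared objects.

- Each participating process $p$ has a GCAS object $R_p$, its *response object*, with fields (time, response). There is also an immutable dummy response object $D$ containing $(0,\bot)$.
- The *clock* $C$ is an F&I object, initially 1.
- The *announce object* $A$ is a GCAS object with fields (time, operation, pointer), initially $(0,\mathrm{NOOP},\&D)$.
- The *state object* $S$ is a GCAS object with fields (time, state, response, pointer), initially $(0,s_0,\bot,\&D)$.

```
 1  procedure DoOp(o)
 2      t := F&I(C)
 3      R_p := (t, NULL)
 4      while R_p = (t, NULL) do
 5          (t*, s*, r*, ptr*) := S
 6          GCAS(=, [ptr*], (t*, NULL), (t*, r*))
 7          GCAS(>, A, (t, -, -), (t, o, &R_p))
 8          (t', o', ptr') := A
 9          x := [ptr']
10          if x = (t', NULL) then
11              (s', r') := apply_T(o', s*)
12              GCAS(=, S, (t*, s*, r*, ptr*), (t', s', r', ptr'))
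13          else
14              GCAS(=, A, (t', o', ptr'), (t, o, &R_p))
15      return R_p.response
```

**Algorithm 1.** The construction of [1], with its original line numbers (code for process $p$). We write `[ptr]` for the object to which `ptr` points.

Lines 5–6 deliver the response recorded in $S$ to its owner. Line 7 announces the caller's operation, and succeeds exactly when the timestamp in $A$ is greater than $t$. Lines 8–10 check whether the announced operation still lacks a response. If it does, the caller tries to apply it (lines 11–12). Otherwise the caller tries to take its place in $A$ (line 14).

## 4 Definitions and Basic Facts

Fix a run of Algorithm 1. An *operation* is one execution of DoOp, and its steps include those it takes to help others. Line 2 hands out distinct positive integers, so we name each operation that executes this line by its timestamp. For an operation $u$, let $o_u$ be its argument and $h(u)$ the response object of its process. We add a dummy operation $0$, which takes no steps, with $o_0=\mathrm{NOOP}$ and $h(0)=D$.

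An *iteration* is an execution of the loop body, from line 5 to line 12 or 14. A *write* to $A$ or $S$ is a successful GCAS on that object, whether or not the value changes.

An operation writes only its own triple to $A$, and only after its line 3. Line 12 takes its timestamp and pointer from $A$ and its response from $apply_{\mathcal T}$. This gives:

**Observation 2.** Every value of $A$ has the form $(u,o_u,\&h(u))$, and every value of $S$ has the form $(u,s,r,\&h(u))$ with $r\ne\mathrm{NULL}$. In both cases $u$ is $0$ or has already executed line 3. We say that the object *holds* $u$.

**Definition 3.** An operation $u\geq1$ is *done* at a given time if it has executed line 3 and $h(u)\neq(u,\mathrm{NULL})$. Operation $0$ is always done.

**Observation 4.**

- (a) A done operation stays done.
- (b) The test on line 4 succeeds exactly when $t$ is not done. The test on line 10 succeeds exactly when $t'$ was not done at line 9.
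- (c) After line 6, operation $t^*$ is done.

Part (a) holds because the only step that stores $(u,\mathrm{NULL})$ in $h(u)$ is line 3 of $u$. By Observation 2, part (b) restates Definition 3. For (c), the GCAS either finds $h(t^*)\ne(t^*,\mathrm{NULL})$ or makes it so, since $r^*\neq\mathrm{NULL}$.

The last step of an iteration compares an object with a value read from it earlier in that iteration. Either this step is a write, or another write has intervened. Hence:

**Observation 5.** If an iteration ends with line 12, then $S$ is written during it. If it ends with line 14, then $A$ is written during it.

For $k\ge1$, let $W_k$ be the iteration that performs the $k$-th write to $S$, if there is one, and let $(u_k,s_k,r_k,\&h(u_k))$ be the value written. Put $u_0=0$.

**Lemma 6.** For every $k\ge1$ such that $W_k$ exists:

- (a) $W_k$ begins after $W_{k-1}$ ends (if $k>1$), and $u_{k-1}$ is done after line 6 of $W_k$;
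- (b) $u_k\notin\{u_0,\dots,u_{k-1}\}$.

*Proof.* We use strong induction on $k$. Since line 12 of $W_k$ succeeds, $W_k$ read $u_{k-1}$ from $S$ on line 5. By induction $u_0,\dots,u_{k-1}$ are distinct, so if $k>1$ this read came after the $(k-1)$-th write, which ends $W_{k-1}$. Together with Observation 4(c), this gives (a).

By (a) for $1,\dots,k$ and Observation 4(a), all of $u_0,\dots,u_{k-1}$ are done when $W_k$ executes line 9. But $u_k$ is not done at that time, because $W_k$ passes the test on line 10 with $t'=u_k$. This gives (b). ∎

## 5 Proof of Wait-Freedom

**Theorem 7.** Under Assumption 1, Algorithm 1 is wait-free in the infinite arrival model.

*Proof.* Suppose some operation takes infinitely many steps, and let $t$ be the least such operation. It completes infinitely many iterations, so by Observation 4(a,b) it is never done.

First, $A$ is written infinitely often. Otherwise $A$ would hold only finitely many operations in the whole run. Every operation written to $S$ was read from $A$, and by Lemma 6(b) none is written to $S$ twice. So $S$ too would be written only finitely often, contradicting Observation 5 for a sufficiently late iteration of $t$.

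The operations smaller than $t$ take finitely many steps in total, so some write to $A$ comes after all of these steps. From that write on, $A$ holds only operations $\ge t$. Hence, just after $t$ next executes line 7, $A$ holds $t$.

Consider the next write to $A$. It is not on line 7, since the writer would be smaller than $t$. It is not on line 14, since the writer would have read $t$ on line 8 and found it done on line 9. So there is no next write, a contradiction. ∎

## 6 Proof of Linearizability

**Theorem 8.** Under Assumption 1, Algorithm 1 is linearizable with respect to $\mathcal T$ in the infinite arrival model.

*Proof.* We linearize $u_k$ at the $k$-th write to $S$, for each $k\geq1$. By Lemma 6(b) these operations are distinct and nonzero. By Observation 2 each is invoked before its linearization point.

Suppose an operation $u$ returns. Before $u$ left the loop, some step changed $h(u)$ from $(u,\mathrm{NULL})$. Between lines 3 and 15 of $u$, only line 6 can change $h(u)$. So this step stored $(u,r^*)$, where $u$ and $r^*$ had been read together from $S$. Thus $u=u_k$ and $r^*=r_k$ for some $k\ge1$, and the $k$-th write precedes the return of $u$. Since $r_k\neq\mathrm{NULL}$, no further execution of line 6 changes $h(u)$ before $u$ returns. Therefore $u$ returns $r_k$.

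Complete the history by giving each pending $u_k$ the response $r_k$ just after the $k$-th write, and deleting all other pending invocations. The operations of this completion are exactly $u_1,u_2,\dots$. Each $u_k$ has response $r_k$ and is linearized between its invocation and its response.

Finally, line 12 of $W_k$ succeeds, so $W_k$ has $s^*=s_{k-1}$. By Observation 2 it also has $o'=o_{u_k}$. Line 11 therefore gives $(s_{k-1},o_{u_k},s_k,r_k)\in\delta$ for every $k$, as required. ∎

## 7 Proof of the Step Bound

Theorems 7 and 8 are the full result of [1]. We now show that the same lemma gives the step bound of [2, Theorem 5].

**Theorem 9.** Under Assumption 1, suppose that $c$ operations, including $t$, are pending when operation $t$ executes line 2. Then $t$ completes at most $15c+4$ iterations. It therefore takes $O(c)$ steps, counting a call of $apply_{\mathcal T}$ as one step.

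*Proof.* Call the operations $0,\dots,t$ *old*. Call a step *critical* if it makes an old operation done, or if it is a write to $A$ by an old operation that is already done.

When $t$ executes line 2, every old operation that is not pending is done and takes no more steps. Each of the others becomes done at most once. Once done, it writes to $A$ at most twice, since it leaves the loop at its next line 4. So at most $3c$ critical steps follow line 2 of $t$. It thus suffices to show that any five consecutive complete iterations of $t$ span a critical step.

Suppose five such iterations span an interval $J$ with no critical step. During $J$ the set of done old operations is fixed, and none of them is written to $A$.

From the end of the first iteration to the end of $J$, $A$ holds no done old operation. Indeed, if it held one at such a time, then $A$ would not have been written in $J$ up to that time. The first iteration would then have read this operation, found it done, and succeeded on line 14, which is a write.

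Just after line 7 of the second iteration, $A$ holds an old operation. This remains true for the rest of $J$: the old operation held is not done, so line 14 cannot overwrite it, and line 7 can replace it only by a smaller one.

Hence each of the last three iterations reads from $A$ an old operation that is not done in $J$, and ends with line 12. By Observation 5 these iterations span three consecutive writes to $S$, say those of $W_{k-1}$, $W_k$ and $W_{k+1}$. By Lemma 6(a), $W_k$ lies within this span, so the operation $u_k$ that it read from $A$ is old and is not done in $J$. But Lemma 6(a) also says that $u_k$ is done before $W_{k+1}$ ends, a contradiction. ∎

## 8 Conclusion

We derived the wait-freedom, linearizability and linear step complexity of Algorithm 1 from one lemma about the writes to $S$. The proof also shows where each primitive is used. Linearizability does not depend on the test made on line 7. Wait-freedom uses that test, but asks only that the timestamps be distinct positive integers. The fact that the clock issues them in increasing order is used only for the step bound.
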